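# Stability of $m$–constraint Algorithms and Splittings of the Bethe Free Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The concave-convex procedure (CCCP) and its single-loop variant, the naive $m$–constraint algorithm, search for the fixed points of belief propagation. Ikeda, Tanaka, and Amari obtained local stability conditions for the two algorithms by linearizing each of them. We give a simpler proof of their theorem. In the expectation coordinates, both algorithms are splittings of the Bethe free energy, and one chain of three inequalities shows that the next iterate exists and is closer to the equilibrium by a fixed factor. The update map is never differentiated, and no theorem on linearized stability is needed. The same splitting relates stability to local minimality of the free energy, including the degenerate case which linearization leaves undecided.

## 1 Introduction

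Marginal distributions of a large graphical model are usually too costly to compute, and belief propagation (BP) is a standard way to approximate them (Pearl (1988)). Its fixed points are the critical points of the Bethe free energy (Yedidia et al. (2001)). Since BP can fail to converge on a graph with loops, other iterations with the same fixed points have been developed, among them CCCP (Yuille (2002)).

One then asks which fixed points attract a given iteration. For BP, this was studied by Heskes (2003) and by Watanabe & Fukumizu (2011). For CCCP and the naive $m$–constraint algorithm, the answer is the main stability result of Ikeda et al. (2004), their theorem 4. They derive a variational equation for each algorithm, symmetrize it, and read off its eigenvalues. Linearization is also the basis of the rate analysis of general CCCP by Salakhutdinov et al. (2003), and of the local analysis of a damped version by Niu (2026).

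That calculation is short, but it rests on two further results. The implicit equation of CCCP must define a differentiable map near the equilibrium, and the spectrum of its Jacobian must control the nonlinear iteration (Ostrowski's theorem, see Ortega & Rheinboldt (1970)). A separate Hessian calculation then connects the answer with the free energy.

In this paper, one estimate replaces the two variational equations and both supporting results. We write each algorithm as $\nabla P(\eta^{t+1})=\nabla Q(\eta^t)$, where $P-Q$ is the free energy, and take the inner product with the new error $\eta^{t+1}-\eta^*$. Once the algorithms are defined, the only analytic tools are the mean value theorem and the existence of a minimum on a closed ball.

The ingredients have precedents. The splitting of CCCP is due to Yuille (2002), and appears in expectation coordinates in the appendix of Ikeda et al. (2004). The naive algorithm is an instance of mirror descent (Beck & Teboulle (2003)). Its $Q$ need not be convex, and splittings with a nonconvex part have been studied by Rotaru et al. (2024). For quadratic $P$ and $Q$, our criterion is the symmetric case of the Householder–John theorem on matrix splittings (see Keller (1965)). Pairing with the new error is the usual estimate for proximal methods (Rockafellar (1976)), and solving an equation by minimizing over a ball is a textbook device, recently used for mirror descent by Vansover-Hager et al. (2026). Our contribution is to combine them into one direct proof of the whole theorem.

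Section 2 sets up the problem, and section 3 proves the theorem. The later sections are not needed for that proof. Section 4 treats the relation to minima of the free energy, section 5 allows other step sizes, and section 6 concludes.

## 2 Problem and Dual Coordinates

### 2.1 Families of Distributions

Let $x\in\{-1,+1\}^n$, and let the distribution of interest be

$$q(x)\propto\exp\Big[h\cdot x+\sum_{r=1}^L c_r(x)\Big],$$

where $L\ge1$ and the $c_r$ are arbitrary real functions. Put $c_0=0$. For $r=0,\dots,L$, the family $M_r$ consists of the distributions

$$p_r(x;\zeta)=\exp[h\cdot x+c_r(x)+\zeta\cdot x-\psi_r(\zeta)],\qquad \zeta\in\mathbb R^n,$$

where $\psi_r$ is the normalization. The gradient $\nabla\psi_r$ is the mean of $x$, which lies in $\Omega=(-1,1)^n$. The Hessian $I_r=\nabla^2\psi_r$ is the covariance of $x$, that is, the Fisher information matrix. It is positive definite because $p_r$ has full support.

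### 2.2 Expectation Coordinates

We recall the standard duality of exponential families (Amari & Nagaoka (2000)), which is needed to define the algorithms. Fix $\eta\in\Omega$. Keeping in the partition function one term with $\zeta\cdot x=\sum_i|\zeta_i|$, we get

$$\psi_r(\zeta)-\zeta\cdot\eta\ \ge\ \big(1-\max_i|\eta_i|\big)\sum_i|\zeta_i|-\text{const}.$$

The left side is strictly convex and tends to infinity with $|\zeta|$. Hence it has exactly one critical point $\zeta_r(\eta)$, its minimizer. Up to a constant, the left side is also the KL–divergence from any distribution with mean $\eta$ to $p_r(x;\zeta)$. Thus $\zeta_r(\eta)$ is the parameter of the $m$–projection of such a distribution to $M_r$. We write $\theta(\eta)$ for $\zeta_0(\eta)$.

The map $\eta\mapsto\zeta_r(\eta)$ is the inverse of $\nabla\psi_r$, so it is smooth with Jacobian $I_r^{-1}$. The dual potential $\varphi_r(\eta)=\zeta_r(\eta)\cdot\eta-\psi_r(\zeta_r(\eta))$ therefore satisfies

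$$\nabla\varphi_r=\zeta_r,\qquad \nabla^2\varphi_r=I_r^{-1}\succ0. \tag{2.1}$$

Here $\succ$ and $\succeq$ denote the order of symmetric matrices as quadratic forms.

### 2.3 Free Energy and Equilibrium

The $m$–condition requires $p_0,\dots,p_L$ to have a common mean $\eta$. Under this condition, the Bethe free energy is

$$\mathcal F=\Phi-(L-1)\varphi_0,\qquad\text{where}\quad \Phi=\sum_{r=1}^L\varphi_r .$$

This is the function $\mathcal F_{\beta m}$ of Ikeda et al. (2004). A point $\eta^*$ is an *equilibrium* when it also satisfies the $e$–condition $\sum_{r=1}^L\zeta_r=(L-1)\theta$. By equation 2.1, this says $\nabla\mathcal F(\eta^*)=0$.

At an equilibrium, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the positive-definite matrix

$$K=\frac1L\sum_{r=1}^L\sqrt{I_0}\,I_r^{-1}\sqrt{I_0}.$$

For $v=\sqrt{I_0}\,w\ne0$, equation 2.1 gives

$$s(v):=\frac{v^T\nabla^2\Phi(\eta^*)\,v}{v^T\nabla^2\varphi_0(\eta^*)\,v}=L\,\frac{w^TKw}{w^Tw}\ \in\ [L\lambda_1,\,L\lambda_n]. \tag{2.2}$$

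We call $\eta^*$ *stable* if, for every neighborhood of it, the iterates started sufficiently close to $\eta^*$ are defined, stay in that neighborhood, and converge to $\eta^*$. Since $\eta\mapsto\theta$ is a diffeomorphism, stability and the geometric rate of convergence are the same in both coordinates.

## 3 Algorithms and Their Stability

### 3.1 Common Form of the Algorithms

The two algorithms are as follows (equations 5.4 and 5.5 of Ikeda et al. (2004)):

$$\begin{aligned}
\text{naive:}\qquad&\theta(\eta^{t+1})=L\theta(\eta^t)-\sum_{r=1}^L\zeta_r(\eta^t),\\
\text{CCCP:}\qquad&\theta(\eta^{t+1})=L\theta(\eta^t)-\sum_{r=1}^L\zeta_r(\eta^{t+1}).
\end{aligned}$$

Move the terms at time $t+1$ to the left. By equation 2.1, both become

$$\nabla P(\eta^{t+1})=\nabla Q(\eta^t), \tag{3.1}$$

with the following functions.

| | $P$ | $Q$ | $v^T\nabla^2Q\,v\,/\,v^T\nabla^2P\,v$ at $\eta^*$ |
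|---|---|---|---|
| naive | $\varphi_0$ | $L\varphi_0-\Phi$ | $L-s(v)$ |
| CCCP | $\varphi_0+\Phi$ | $L\varphi_0$ | $L/(1+s(v))$ |

In both rows, $\nabla^2P\succ0$ on $\Omega$ and $P-Q=\mathcal F$. In particular, $\nabla P(\eta^*)=\nabla Q(\eta^*)$. By equation 2.2, the last column is bounded in absolute value by

$$\kappa=L\max_i|1-\lambda_i|\quad\text{(naive)},\qquad \kappa=\frac{L}{1+L\lambda_1}\quad\text{(CCCP)}.$$

In other words,

$$\pm\nabla^2Q(\eta^*)\preceq\kappa\,\nabla^2P(\eta^*). \tag{3.2}$$

### 3.2 Stability of the Equilibrium

**Theorem 1** (Ikeda et al. (2004), theorem 4). *An equilibrium $\eta^*$ is stable*

1. *for the naive $m$–constraint algorithm, if $1-1/L<\lambda_i<1+1/L$ for all $i$;*
2. *for CCCP, if $\lambda_i>1-1/L$ for all $i$.*

*In each case the hypothesis is equivalent to $\kappa<1$. For every $\rho\in(\kappa,1)$, there are a norm and a ball $B$ around $\eta^*$ such that, for $\eta^t\in B$, equation 3.1 has exactly one solution in $\Omega$, and*

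$$\|\eta^{t+1}-\eta^*\|\le\rho\,\|\eta^t-\eta^*\|.$$

*Proof.* Choose $\gamma\in(\kappa/\rho,1)$, and put $G=\gamma\nabla^2P(\eta^*)$ and $\|v\|^2=v^TGv$. By equation 3.2, the inequalities

$$\nabla^2P\succ G,\qquad \pm\nabla^2Q\prec\rho\,G$$

hold at $\eta^*$, and hence on a closed ball $B\subset\Omega$ of this norm centered at $\eta^*$. The second one implies $v^T\nabla^2Q\,u\le\rho\|v\|\|u\|$ on $B$. Indeed, for $A=\nabla^2Q$ and unit vectors $u,v$,

$$4v^TAu=(v+u)^TA(v+u)-(v-u)^TA(v-u)\le\rho\big(\|v+u\|^2+\|v-u\|^2\big)=4\rho .$$

Given $a=\eta^*+u\in B$, let $b=\eta^*+v$ minimize $P(\eta)-\eta\cdot\nabla Q(a)$ over $\eta\in B$. Moving from $b$ toward the center cannot lower this function, so $v\cdot\nabla P(b)\le v\cdot\nabla Q(a)$. Since $\nabla P(\eta^*)=\nabla Q(\eta^*)$, we obtain

$$\|v\|^2\ \le\ v\cdot[\nabla P(b)-\nabla P(\eta^*)]\ \le\ v\cdot[\nabla Q(a)-\nabla Q(\eta^*)]\ \le\ \rho\,\|v\|\,\|u\|. \tag{3.3}$$

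The outer inequalities follow from the mean value theorem, applied to the scalar functions $v\cdot\nabla P$ and $v\cdot\nabla Q$ on segments in $B$.

Thus $\|v\|\le\rho\|u\|$. In particular, the minimizer $b$ is interior to $B$, so $\nabla P(b)=\nabla Q(a)$. There is no other solution, because $P$ is strictly convex on $\Omega$. Iterating the estimate proves stability. □

The theorem also gives stability in the linearized sense. The estimate bounds the operator norm of the linearized update by $\rho$, for every $\rho\in(\kappa,1)$, so all its eigenvalues have modulus at most $\kappa$.

The splitting explains the two thresholds. The condition $\kappa<1$ says that both $P-Q$ and $P+Q$ have positive-definite Hessians at $\eta^*$. The difference is $\Phi-(L-1)\varphi_0$ for both algorithms, which gives the common lower threshold. The sum is

$$P+Q=(L+1)\varphi_0-\Phi\quad\text{(naive)},\qquad P+Q=(L+1)\varphi_0+\Phi\quad\text{(CCCP)}. \tag{3.4}$$

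The minus sign gives the upper threshold $1+1/L$, while the plus sign imposes no condition.

## 4 Relation to the Free Energy

### 4.1 Stable Equilibria and Local Minima

By equation 2.2, $\nabla^2\mathcal F(\eta^*)\succ0$ exactly when $\lambda_1>1-1/L$. From this fact, Ikeda et al. (2004) identify the stable equilibria of CCCP with the local minima of $\mathcal F$. Linearization justifies this when the Hessian is nonsingular, in which case the equilibrium is isolated.

The splitting gives a statement with no assumption on that Hessian. The proof is the standard Lyapunov argument, which Romero et al. (2018) apply to the EM algorithm.

**Theorem 2.** *An equilibrium is stable for CCCP if and only if it is a local minimum of $\mathcal F$ and is isolated among the equilibria. The same holds for the naive algorithm, provided $\lambda_n<1+1/L$.*

*Proof.* Since $\nabla P$ is injective with invertible Jacobian, the update $T=(\nabla P)^{-1}\circ\nabla Q$ is defined and continuous near $\eta^*$. Its fixed points are the equilibria.

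Let $b=T(a)$, and expand $P(a)$ at $b$ and $Q(b)$ at $a$ by Taylor's theorem. The linear terms cancel by equation 3.1, leaving

$$\mathcal F(a)-\mathcal F(b)=\tfrac12(a-b)^T\big[\nabla^2P(\xi)+\nabla^2Q(\xi')\big](a-b)$$

for some $\xi,\xi'$ between $a$ and $b$. By equations 2.2 and 3.4, $\nabla^2(P+Q)(\eta^*)\succ0$. Hence there is a closed ball $N$ around $\eta^*$ on which

$$\mathcal F(T(a))<\mathcal F(a)\quad\text{unless}\quad T(a)=a. \tag{4.1}$$

Suppose $\eta^*$ is stable. The trajectory of any nearby $a$ stays in $N$ and tends to $\eta^*$. Therefore $\mathcal F(a)\ge\mathcal F(\eta^*)$, and $a$ is not an equilibrium unless $a=\eta^*$.

Conversely, shrink $N$ so that it contains no other equilibrium and $\mathcal F\ge\mathcal F(\eta^*)$ on $T(N)$. By equation 4.1, $\mathcal F>\mathcal F(\eta^*)$ on $N\setminus\{\eta^*\}$. Take an arbitrarily small open ball $V$ around $\eta^*$ with $V\cup T(V)\subset N$, and let $\mu>\mathcal F(\eta^*)$ be the minimum of $\mathcal F$ on $N\setminus V$. The set $U=\{a\in N:\mathcal F(a)<\mu\}$ is a neighborhood of $\eta^*$ contained in $V$, and $T(U)\subset U$.

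Along a trajectory in $U$, the values of $\mathcal F$ decrease to a limit. Every accumulation point $a\in N$ thus satisfies $\mathcal F(T(a))=\mathcal F(a)$, and equation 4.1 forces $a=\eta^*$. Since $N$ is compact, the trajectory converges to $\eta^*$. □

A recent preprint (Watanabe (2026), theorem A) shows that a finite binary model with finite real fields and pairwise couplings has only finitely many BP fixed points. Given that result, which we use nowhere else, the isolation condition can be dropped for Boltzmann machines.

### 4.2 An Unstable Minimum

For the naive algorithm, local minimality alone is not enough. Take $n=2$, $L=1$, $h=0$, and $c_1(x)=Jx_1x_2$. Then $\mathcal F=\varphi_1$ is strictly convex, with its minimum at $\eta^*=0$. For $\theta=(y,-y)$, the $m$–projection to $M_1$ has parameter $(z,-z)$, where

$$\tanh y=\frac{\sinh 2z}{e^{2J}+\cosh 2z}.$$

The naive update preserves this line and acts on it as

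$$y\mapsto y-z=\tfrac12(1-e^{2J})\,y+O(y^3).$$

When $e^{2J}>3$, it increases $|y|$ for every small $y\neq0$, so the minimum is not stable.

## 5 Extension to Other Step Sizes

Ikeda et al. (2004) also consider the explicit and the implicit discretizations of the natural gradient flow, with step size $\tau>0$:

$$\theta^{t+1}=\theta^t-\tau\nabla\mathcal F(\eta^t),\qquad \theta^{t+1}=\theta^t-\tau\nabla\mathcal F(\eta^{t+1}).$$

These again have the form of equation 3.1, now with $P-Q=\tau\mathcal F$. Put $\nu_i=L\lambda_i-(L-1)$, and assume $\nu_1>0$. By equation 2.2, we have $\nabla^2P(\eta^*)\succ0$, and equation 3.2 holds with the following constants.

| | $P$ | $Q$ | $\kappa$ |
|---|---|---|---|
| explicit | $\varphi_0$ | $\varphi_0-\tau\mathcal F$ | $\max_i\lvert1-\tau\nu_i\rvert$ |
| implicit | $\varphi_0+\tau\mathcal F$ | $\varphi_0$ | $1/(1+\tau\nu_1)$ |

The proof of theorem 1 applies with one qualification. In the implicit scheme with $\tau(L-1)>1$, the function $P$ need not be convex on all of $\Omega$. The update must then be understood as the solution in $B$, which is unique because $\nabla^2P\succ G$ there.

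It follows that the implicit scheme is stable for every $\tau>0$. The explicit scheme is stable for $\tau<2/\nu_n$, and its constant $\kappa$ is smallest at $\tau=2/(\nu_1+\nu_n)$.

## 6 Conclusion

The naive $m$–constraint algorithm and CCCP are two splittings $P-Q$ of the same free energy. Each is stable when the curvature of $Q$ is smaller in absolute value than that of $P$, and equation 3.3 proves this directly for the nonlinear iteration. The difference between the two algorithms reduces to one sign in $P+Q$. The argument is local, and it does not determine which equilibrium is reached from a distant starting point.
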